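# Minimum Expected Loss estimation across the poles of a rational function: uniform risk and the efficient weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramírez-Hassan and Correa-Giraldo proved that the Bayesian Minimum Expected Loss (MELO) estimator of a ratio $g=l/m$ is asymptotically normal and efficient at a fixed parameter value, under assumptions that exclude poles of $g$. For the weights $|m|^p$, $p>1$, in regular parametric models, we find the asymptotic distribution and mean squared error uniformly over compact sets that may contain poles. We then characterize the efficient weights. The mean squared error is uniformly at most $1+o(1)$ times the Cramér–Rao bound, which is optimal among all estimators, if and only if $5/2\le p\le p^*$, where $p^*>4$ is a universal constant. The customary weight $m^2$ fails this test, although by a factor of at most $9/8$. The weight $m^4$ passes it in every such model.

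## 1 Introduction

Optimal inputs, portfolio weights and structural coefficients are ratios $g(\theta)=l(\theta)/m(\theta)$. They are hardest to estimate when the data cannot separate the denominator from zero. The MELO estimator of Zellner (1978) addresses this by averaging $g$ over the posterior with the weight $m^2$.

Ramírez-Hassan and Correa-Giraldo (2018), henceforth RC, develop this approach for general rational functions. Their main result, Proposition 2.2 in that paper, says that at a fixed parameter value the MELO estimator has the same efficient normal limit as the plug-in estimator. Their Assumption E bounds the growth of $g$ linearly on the whole parameter space, so it rules out poles. The result also gives no control of the mean squared error, which their simulations report.

We replace this pointwise limit by a uniform description of the distribution and the risk, valid however close the parameter is to a pole. The description shows that efficiency depends on the weight. All the weights $|m|^p$ are efficient pointwise, but only those in an interval with left endpoint exactly $p=5/2$ are efficient uniformly. The price of these conclusions is stronger moment conditions than those of RC.

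Zellner and Park (1979) approximated the small sample risk of MELO estimators. Ibragimov and Has'minskii (1981) proved uniform convergence of moments for Bayes estimators of regular parameters. Ogihara (2013) and Requadt, Li and Munk (2025) treat general loss functions. These limit theorems do not cover parameter values approaching a pole of the target.

Such values are the subject of the weak identification literature, from which we take the use of drifting sequences (Staiger and Stock, 1997; Andrews and Cheng, 2012). Chamberlain (2007) and Andrews and Mikusheva (2022a,b) study decision rules in the associated Gaussian experiments, mainly under bounded losses. Andrews and Mikusheva (2026) prove inadmissibility of two-stage least squares under squared error in the Gaussian experiment. They note that, since this loss is unbounded, convergence of experiments alone does not transfer risk statements to feasible estimators. Our Proposition 2.1 makes such a transfer for MELO estimators.

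Our Gaussian calculations have two close antecedents. One is the second-order risk expansion of Fuller (1977). The other is the control problem of Zaman (1981), Berger, Berliner and Zaman (1982) and Berliner (1983), in which rules for the reciprocal of a normal mean are compared, notably through differential inequalities. A second-order expansion gives necessary conditions on $p$. Sufficiency requires inequalities at every signal strength, which we prove here.

Section 2 gives the assumptions and results. Section 3 applies them to examples of RC, and Section 4 concludes. Proofs are in the Appendix.

## 2 Theoretic framework

Let $Y_1,\dots,Y_N$ be iid with density $f(y|\theta)$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^L$. Let $\pi$ be a prior density and $p>1$. Under the loss $|m(\theta)|^p(g(\theta)-\hat\omega)^2$, the MELO estimator is

$$
\hat\omega_p=\frac{\int g(\vartheta)|m(\vartheta)|^p\prod_{i=1}^N f(Y_i|\vartheta)\,\pi(\vartheta)\,d\vartheta}{\int |m(\vartheta)|^p\prod_{i=1}^N f(Y_i|\vartheta)\,\pi(\vartheta)\,d\vartheta}. \tag{1}
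$$

Integrals are over $\{m\ne0\}$. Zellner and RC use $p=2$. Vector targets with a diagonal loss matrix are handled coordinate by coordinate. A positive continuous factor in the weight can be absorbed into $\pi$.

### 2.1 Assumptions

Fix a compact set $K\subset\Theta$, and put $K^*=\{\theta\in K:m(\theta)\neq0\}$.

**A. Likelihood.** The densities are positive on a common set and twice continuously differentiable in $\theta$. The score has mean zero. Its covariance matrix $I(\theta)$ is positive definite and equals $-E_\theta\nabla^2\log f(Y|\theta)$. Each point of $K$ is the center of a closed ball $\mathcal B\subset\Theta$ on which

$$\|\nabla\log f(y|\theta)\|+\|\nabla^2\log f(y|\theta)\|\le M(y),$$

where $\sup_{\theta\in\mathcal B}E_\theta M(Y)^q<\infty$ for every $q>0$.

**B. Identification.** For each $\theta_0\in K$ and $\delta>0$, there are tests of $\theta_0$ against $\{\|\vartheta-\theta_0\|\ge\delta\}$ whose error probabilities tend to zero uniformly.

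**C. Prior density.** The density $\pi$ is continuous and positive. For some $k\in(2,p+1)$, $\gamma\in(2/k,1)$ and $n_0\ge0$,

$$\sup_{\theta\in K}E_\theta\left[\left(\int(1+|g(\vartheta)|^k)|m(\vartheta)|^p\prod_{i\le n_0}\frac{f(Y_i|\vartheta)}{f(Y_i|\theta)}\,\pi(\vartheta)\,d\vartheta\right)^{\gamma}\right]<\infty .$$

**D. Objective function.** The functions $l$ and $m$ are continuously differentiable. At each point of $K$, either $m\nabla l-l\nabla m\ne0$, or $l=m=0$ and $\nabla l,\nabla m$ are linearly independent.

Assumption B follows from RC's Assumption C at each $\theta_0$: reject when the event in that assumption fails. With $n_0=0$, our Assumption C says that one prior integral is finite. For $p>2$ this holds whenever $l$ and $m$ have prior moments of order $p$. Taking $n_0>0$ allows improper priors. Assumption D allows both poles and points where $g$ has the form $0/0$.

### 2.2 Results

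For $\theta\in K^*$ define

$$V=\nabla g^TI^{-1}\nabla g,\qquad \sigma^2=\nabla m^TI^{-1}\nabla m,\qquad b_N=\frac{\sqrt N\,m}{\sigma},\qquad \rho=\frac{\nabla g^TI^{-1}\nabla m}{\sigma\sqrt V}.$$

If $\sigma=0$, set $b_N=\infty$ and $\rho=0$. Thus $V/N$ is the Cramér–Rao bound, and $b_N$ is the signal to noise ratio of the denominator. The relative risk of an estimator $\delta$ is

$$R_N(\theta,\delta)=N\,E_\theta(\delta-g(\theta))^2/V(\theta).$$

Let $Z,Z'$ be independent standard normal variables, and set

$$\psi_p(y)=\frac{E\big[\operatorname{sgn}(y+Z)|y+Z|^{p-1}\big]}{E|y+Z|^p}.$$

For example, $\psi_2(y)=y/(y^2+1)$ and $\psi_4(y)=(y^3+3y)/(y^4+6y^2+3)$. With $W=b+Z$, define

$$T_p(b,\rho)=\rho\, b\,(1-b\psi_p(W))+\sqrt{1-\rho^2}\;b\,\psi_p(W)Z',$$

$$A_p(b)=b^2E\psi_p(W)^2,\qquad B_p(b)=b^2E(1-b\psi_p(W))^2 .$$

At $b=\pm\infty$, take $T_p$ standard normal and $A_p=B_p=1$.

**Proposition 2.1.** *Let $p>1$ and assume A–D. Then, uniformly in $\theta\in K^*$,*

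$$R_N(\theta,\hat\omega_p)=(1-\rho^2)A_p(b_N)+\rho^2B_p(b_N)+o(1).$$

*Moreover, the bounded Lipschitz distance between the laws of $\sqrt{N/V(\theta)}\,(\hat\omega_p-g(\theta))$ and $T_p(b_N,\rho)$ tends to zero uniformly on $K^*$.*

Proof: See Appendix 5.2.

At a fixed $\theta$ we have $|b_N|\to\infty$, and we recover the conclusion of RC together with convergence of the risk. The worst case is governed by

$$\kappa_p=\sup_b\max\{A_p(b),B_p(b)\}\in[1,\infty).$$

**Proposition 2.2.**

*(a) There is a constant $p^*$, with $4<p^*\le5+\sqrt7$, such that $\kappa_p=1$ if and only if $5/2\le p\le p^*$.*

*(b) If $5/2\le p\le4$, then $A_p(b)<1$ and $B_p(b)<1$ for every real $b$.*

*(c) $1<\kappa_2\le 9/8$.*

Proof: See Appendix 5.3.

Call a sequence of estimators $\delta_N$ *uniformly efficient* on $K$ if $\limsup_N\sup_{K^*}R_N(\theta,\delta_N)\le1$. The following is our main result.

**Proposition 2.3.** *Let $p>1$ and assume A–D.*

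*(a) If $K$ has an interior point, every sequence of estimators satisfies $\liminf_N\sup_{K^*}R_N(\theta,\delta_N)\ge1$.*

*(b) We have $\limsup_N\sup_{K^*}R_N(\theta,\hat\omega_p)\le\kappa_p$. In particular, $\hat\omega_p$ is uniformly efficient when $5/2\le p\le p^*$.*

*(c) If $l$ and $m$ have a common zero in the interior of $K$, then*

$$\lim_{N\to\infty}\ \sup_{\theta\in K^*}R_N(\theta,\hat\omega_p)=\kappa_p .$$

*In that case $\hat\omega_p$ is uniformly efficient if and only if $5/2\le p\le p^*$.*

Proof: See Appendix 5.4.

The range of efficient exponents does not depend on the model, the target or the prior. In Gaussian regression there is also a finite sample counterpart.

**Corollary 2.4.** *Let $\mathbf y\sim\mathcal N(\mathbf X\beta,\varsigma^2 \mathrm{Id})$, with $\mathbf X$ fixed and of full column rank. Let $l,m$ be affine in $\beta$ with linearly independent gradients. On $\{m\neq0\}$ put $\mathcal V=\varsigma^2\nabla g^T(\mathbf X^T\mathbf X)^{-1}\nabla g$.*

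*(a) Suppose that $\varsigma$ is known, the prior is flat and $5/2\le p\le4$. Then $\hat\omega_p$ is admissible and minimax for the loss $(\delta-g)^2/\mathcal V$, and $E(\hat\omega_p-g)^2<\mathcal V$ everywhere.*

*(b) Suppose that $\varsigma$ is unknown and the prior is $1/\varsigma$. There is a universal $n_*$ such that $E(\hat\omega_4-g)^2<\mathcal V$ everywhere, provided there are at least $n_*$ residual degrees of freedom.*

Proof: See Appendix 5.5.

## 3 Applications

The following examples of RC are Gaussian models with unknown variances. When regressors are present, take them iid with a fixed law that has all moments and a nonsingular second moment matrix. Assumption A then holds with a polynomial envelope. Weak convergence of the distributions within these models forces convergence of the parameters, so tests based on the empirical distribution function give B. In each example $\nabla l$ and $\nabla m$ are linearly independent everywhere, so D holds on every compact set. Proposition 2.3 therefore applies with any prior satisfying C.

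**Optimal input.** Here $l=r-\beta_1$ and $m=2\beta_2$, where $r$ is the ratio of the input price to the output price. The pole corresponds to a production function without curvature. Corollary 2.4(b) covers the diffuse prior used by RC.

**Portfolio selection.** With at least two assets, the weight of asset $j$ in the tangent portfolio has $l=e_j^T\Sigma^{-1}\mu$ and $m=\mathbf 1^T\Sigma^{-1}\mu$. Both vanish at $\mu=0$, so part (c) applies when zero expected excess returns lie in the interior of $K$.

**Structural supply–demand model.** The demand slope has $l=\pi_2$ and $m=\gamma_2$, two reduced form coefficients. The results hold uniformly over strong and arbitrarily weak instruments.

In all three cases, uniform efficiency is obtained from the same posterior draws by replacing the weights $m^2$ with $m^4$.

## 4 Concluding remarks

The MELO approach remains efficient near a pole, provided the weight vanishes there at a suitable rate. The lower endpoint $5/2$ is explicit, whereas we have only bracketed the upper endpoint $p^*$. Numerical evaluation suggests that $p^*$ is slightly below $6$ and that $\kappa_2$ is about $1.03$; neither figure is proved or used here. We have not computed $n_*$, and denominators with degenerate zeros lie outside Assumption D.

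## References

Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. *Econometrica* 80, 2153–2211.

Andrews, I. and Mikusheva, A. (2022a). Optimal decision rules for weak GMM. *Econometrica* 90, 715–748.

Andrews, I. and Mikusheva, A. (2022b). GMM is inadmissible under weak identification. arXiv:2204.12462.

Andrews, I. and Mikusheva, A. (2026). AI in econometric theory: An example. arXiv:2610.35831.

Berger, J. O., Berliner, L. M. and Zaman, A. (1982). General admissibility and inadmissibility results for estimation in a control problem. *Annals of Statistics* 10, 838–856.

Berliner, L. M. (1983). Improving on inadmissible estimators in the control problem. *Annals of Statistics* 11, 814–826.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics* 22, 22–42.

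Chamberlain, G. (2007). Decision theory applied to an instrumental variables model. *Econometrica* 75, 609–652.

Fuller, W. A. (1977). Some properties of a modification of the limited information estimator. *Econometrica* 45, 939–953.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Ogihara, T. (2013). On asymptotic properties of Bayes type estimators with general loss functions. arXiv:1312.7795.

Ramírez-Hassan, A. and Correa-Giraldo, M. (2018). Focused econometric estimation for noisy and small datasets: A Bayesian Minimum Expected Loss estimator approach. arXiv:1809.06996.

Requadt, R., Li, H. and Munk, A. (2025). Weak convergence of Bayes estimators under general loss functions. arXiv:2510.05645.

Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica* 65, 557–586.

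Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zaman, A. (1981). A complete class theorem for the control problem and further results on admissibility and inadmissibility. *Annals of Statistics* 9, 812–821.

Zellner, A. (1978). Estimation of functions of population means and regression coefficients including structural coefficients: A minimum expected loss (MELO) approach. *Journal of Econometrics* 8, 127–158.

Zellner, A. and Park, S. B. (1979). Minimum expected loss (MELO) estimators for functions of parameters and structural coefficients of econometric models. *Journal of the American Statistical Association* 74, 185–193.

## 5 Appendix

### 5.1 Preliminaries

Write $\psi=\psi_p$ and $G(y)=E|y+Z|^p$, so that $\psi=G'/(pG)$. The function $\psi$ is smooth, odd and positive on $(0,\infty)$. Gaussian integration by parts gives $G''+yG'=pG$. Hence

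$$\psi'=1-y\psi-p\psi^2,\qquad \psi(0)=0. \tag{2}$$

Expanding $(1+Z/y)^p$ and $(1+Z/y)^{p-1}$ on $\{|Z|\le|y|/2\}$ gives, as $|y|\to\infty$,

$$\psi(y)=y^{-1}-(p-1)y^{-3}+O(|y|^{-5}),\qquad (y\psi(y))'=O(|y|^{-3}). \tag{3}$$

The second formula follows from the first and (2). In particular $\psi$ and $\psi'$ are bounded.

Put $c=p-1$. On $\{|Z|\le|b|/2\}$, with remainders $O((1+Z^4)|b|^{-3})$,

$$b\psi(W)\simeq1-\frac Zb+\frac{Z^2-c}{b^2},\qquad b(1-b\psi(W))\simeq Z+\frac{c-Z^2}{b}+\frac{Z^3-3cZ}{b^2}.$$

The complementary event contributes an exponentially small amount. Therefore

$$A_p(b)=1+\frac{3-2c}{b^2}+O(|b|^{-3}),\qquad B_p(b)=1+\frac{c^2-8c+9}{b^2}+O(|b|^{-3}). \tag{4}$$

Thus $A_p$, $B_p$ and the law of $T_p$ are continuous up to $b=\pm\infty$, and $1\le\kappa_p<\infty$.

### 5.2 Proof of Proposition 2.1

Take any subsequence of sample sizes and any $\theta_N\in K^*$. It suffices to prove both claims along a further subsequence, so assume $\theta_N\to\theta_0\in K$. Expectations are under $\theta_N$, $N$ is large, and $c,C$ denote positive constants independent of $N$.

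Let $\mathcal B$ be the ball of Assumption A around $\theta_0$, which we shrink when needed. Write $\vartheta=\theta_N+u/\sqrt N$ and $\mathcal U_N=\{u:\vartheta\in\mathcal B\}$. Let $\Lambda_N(u)$ be the likelihood ratio of $\vartheta$ to $\theta_N$.

By Scheffé's lemma, $P_{\theta_N}\to P_{\theta_0}$ in total variation. Truncating $M$ then shows that $E_{\theta_N}h_N\to E_{\theta_0}h$ whenever $h_N\to h$ pointwise and $|h_N|\le C(1+M^2)$. This gives continuity of $I$. It also shows that the oscillation of the Hessian over balls shrinking to $\theta_0$ tends to zero in mean. Taylor's formula, Chebyshev's inequality and Lyapunov's theorem now give, uniformly for bounded $u$,

$$\log\Lambda_N(u)=u^T\Delta_N-\tfrac12u^TI_0u+o_P(1),\qquad \Delta_N\xrightarrow{d}\Delta\sim\mathcal N(0,I_0). \tag{5}$$

Here $I_0=I(\theta_0)$ and $\Delta_N=N^{-1/2}\sum_i\nabla\log f(Y_i|\theta_N)$.

**Step 1. The normalized error.** Put $l_N=l(\theta_N)$, $m_N=m(\theta_N)$, $d_N=1+\sqrt N|m_N|$, and

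$$r_N(\vartheta)=\frac{m_Nl(\vartheta)-l_Nm(\vartheta)}{m_N^2\sqrt{V(\theta_N)}},\qquad \nu_N(u)=\frac{\sqrt N\,m(\vartheta)}{d_N}.$$

The denominator of $r_N$ is the $I^{-1}$-norm of $m\nabla l-l\nabla m$ at $\theta_N$. In either case of Assumption D it is at least $c(|l_N|+|m_N|)$. So $r_N$ is a linear combination of $l$ and $m$ with bounded coefficients, and $r_N(\theta_N)=0$. Consequently, on $\mathcal U_N$,

$$\sqrt N|r_N(\vartheta)|\le C\|u\|,\qquad |\nu_N(u)|\le 1+C\|u\|.$$

Define

$$\tau_N(u)=\sqrt{N/V(\theta_N)}\,\big(g(\vartheta)-g(\theta_N)\big)=\sqrt N\,r_N(\vartheta)\frac{\nu_N(0)}{\nu_N(u)} .$$

The normalized error of $\hat\omega_p$ is

$$\mathcal T_N=D_N^{-1}\int\tau_N|\nu_N|^p\Lambda_N\,\pi(\vartheta)\,du,\qquad D_N=\int|\nu_N|^p\Lambda_N\,\pi(\vartheta)\,du .$$

With $F_N=(1+|\tau_N|^k)|\nu_N|^p\pi(\vartheta)$, Jensen's inequality gives

$$|\mathcal T_N|^k\le D_N^{-1}\int F_N\Lambda_N\,du. \tag{6}$$

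**Step 2. The volume near the pole.** We claim that for $R>0$ and $0<x<1/2$,

$$\operatorname{Leb}\{u\in\mathcal U_N:\|u\|\le R,\ |\nu_N(u)|\le x\}\le C(1+R)R^{L-1}x. \tag{7}$$

If $m(\theta_0)\ne0$, the set is empty for small $\mathcal B$ and large $N$.

If $m(\theta_0)=0$, then $\nabla m(\theta_0)\ne0$ by D. So some fixed directional derivative of $m$ is at least $c$ on $\mathcal B$. Let $C_0$ be a Lipschitz constant for $m$ on $\mathcal B$. If $\sqrt N|m_N|\ge1+2C_0R$, then $|\nu_N(u)|\ge1/2$ for $\|u\|\le R$, and the set is empty. Otherwise $d_N\le2+2C_0R$, and $\nu_N$ has slope at least $c/(1+R)$ in the chosen direction. Integration along parallel lines gives (7).

Since $p-k>-1$, (7) and the bounds of Step 1 imply

$$\int_{\mathcal U_N\cap\{\|u\|\le R\}}F_N\,du\le CR^C\qquad(R\ge1). \tag{8}$$

For $R\le1$, take $x=cR$ in (7), with $c$ small enough that the set fills at most half of the ball. This yields

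$$\int_{\|u\|\le R}|\nu_N|^p\,du\ge cR^{L+p}\qquad(R\le1). \tag{9}$$

**Step 3. The denominator.** Let $S_N=1+\|\Delta_N\|+N^{-1}\sum_iM(Y_i)$. By A and Rosenthal's inequality, each moment of $S_N$ is bounded in $N$. For $\|u\|\le1/S_N$ we have $\log\Lambda_N(u)\ge-1$. Hence $D_N\ge cS_N^{-L-p}$ by (9), and

$$\limsup_N E D_N^{-q}<\infty\quad\text{for every }q>0. \tag{10}$$

**Step 4. The tails.** We use Le Cam's testing argument (see van der Vaart, 1998, Chapter 10), with fractional moments. Suppose a test $\phi\in\{0,1\}$ of $u=0$ against $u\in\mathcal S$ has both errors at most $\epsilon$. Let $X=\int_{\mathcal S}F\Lambda_N\,du$, where $F\ge0$ is nonrandom, and let $a=\int_{\mathcal S}F\,du$. Then $EX=a$ and $E[(1-\phi)X]\le\epsilon a$. Hölder's inequality gives

$$EX^\gamma\le(\epsilon^{1-\gamma}+\epsilon^\gamma)a^\gamma. \tag{11}$$

Let $h(y)=\nabla\log f(y|\theta_0)\,\mathbf 1\{M(y)\le M_0\}$. On $\{M\le M_0\}$, both $f(y|\vartheta)$ and its gradient are bounded by $Cf(y|\theta_0)$ for $\vartheta\in\mathcal B$. So $\vartheta\mapsto E_\vartheta h$ is continuously differentiable. Its Jacobian at $\theta_0$ tends to $I_0$ as $M_0\to\infty$. For large $M_0$ and small $\mathcal B$, therefore,

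$$\|E_\vartheta h-E_{\vartheta'}h\|\ge c_0\|\vartheta-\vartheta'\|\quad\text{on }\mathcal B .$$

Reject when $\sqrt N\|N^{-1}\sum_ih(Y_i)-E_{\theta_N}h\|>c_0j/2$. Against $\{u\in\mathcal U_N:j\le\|u\|<j+1\}$, Hoeffding's inequality bounds both errors by $Ce^{-cj^2}$. By (8) and (11), the integral of $F_N\Lambda_N$ over this shell has $\gamma$-th moment at most $C(1+j)^Ce^{-cj^2}$.

For $\vartheta\notin\mathcal B$, Assumption B supplies a test, based on a fixed number of observations, with both errors below $1/4$. By convergence in total variation, this remains true under $\theta_N$. A majority vote over disjoint blocks of $Y_{n_0+1},\dots,Y_N$ has errors at most $e^{-cN}$.

Step 1 gives $|\tau_N|\le C\sqrt N(1+|g|)$ everywhere, so $F_N\le CN^{(k+p)/2}(1+|g|^k)|m|^p\pi$. Apply (11) conditionally on $Y_1,\dots,Y_{n_0}$, with their likelihood ratio included in $F$. By C, the integral of $F_N\Lambda_N$ outside $\mathcal U_N$ has $\gamma$-th moment at most $CN^Ce^{-cN}$.

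Since $x\mapsto x^\gamma$ is subadditive, for every integer $R\ge0$,

$$E\Big[\Big(\int_{\|u\|\ge R}F_N\Lambda_N\,du\Big)^\gamma\Big]\le C\sum_{j\ge R}(1+j)^Ce^{-cj^2}+CN^Ce^{-cN}. \tag{12}$$

In particular, (1) is well defined almost surely for large $N$. Combining (6), (10), (12) with $R=0$, and Hölder's inequality shows that $E|\mathcal T_N|^q$ is bounded for $2<q<k\gamma$. So $\mathcal T_N^2$ is uniformly integrable.

**Step 5. The limit.** Pass to a subsequence along which $\sqrt Nm_N\to\mu\in[-\infty,\infty]$ and

$$\nabla r_N(\theta_N)=\nabla g(\theta_N)/\sqrt{V(\theta_N)}\to\xi .$$

Then $\xi^TI_0^{-1}\xi=1$. Locally uniformly in $u$, we have $\sqrt Nr_N(\vartheta)\to\xi^Tu$ and $\nu_N\to\nu$. Here $\nu(u)=(\mu+\nabla m(\theta_0)^Tu)/(1+|\mu|)$ if $\mu$ is finite, and $\nu\equiv\pm1$ otherwise.

Because $p>1$, the product $\tau_N|\nu_N|^p$ also converges locally uniformly. Use (5) on $\{\|u\|\le R\}$ and (12) outside this ball, and let $R\to\infty$. We obtain

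$$\mathcal T_N\xrightarrow{d}\frac{\nu(0)\,\tilde E\big[\xi^Tu\,\operatorname{sgn}(\nu(u))|\nu(u)|^{p-1}\big]}{\tilde E|\nu(u)|^p}, \tag{13}$$

where $\tilde E$ integrates $u\sim\mathcal N(I_0^{-1}\Delta,I_0^{-1})$ given $\Delta$.

If $\mu$ is infinite, then $|b_N|\to\infty$, and (13) equals $\xi^TI_0^{-1}\Delta\sim\mathcal N(0,1)$.

If $\mu$ is finite, then $m(\theta_0)=0$ and $\sigma_0=\sigma(\theta_0)>0$. Hence $b_N\to b=\mu/\sigma_0$ and $\rho(\theta_N)\to\rho=\xi^TI_0^{-1}\nabla m(\theta_0)/\sigma_0$. Put $\zeta=b+\nabla m(\theta_0)^Tu/\sigma_0$, and decompose

$$\xi^Tu=\rho(\zeta-b)+\sqrt{1-\rho^2}\,\zeta'.$$

Under $\tilde E$, the variables $\zeta,\zeta'$ are independent normal with unit variances. Their means are $b+Z$ and $Z'$, with $Z,Z'$ independent standard normal. Thus (13) equals $T_p(b,\rho)$.

In both cases, uniform integrability gives convergence of second moments. Finally, $ET_p(b,\rho)^2=(1-\rho^2)A_p(b)+\rho^2B_p(b)$, and the continuity established in Appendix 5.1 completes the proof. ∎

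### 5.3 Proof of Proposition 2.2

By (4), $\kappa_p>1$ if $p<5/2$ or $p>5+\sqrt7$. We now prove the upper bounds.

**Step 1. Notation.** For $y>0$ put $s=\psi^2$, $v=\psi'$ and $t=v+s$. Let a dot denote $\psi\,d/dy$. From (2),

$$
\begin{gathered}
y\psi=1-t-(p-1)s,\qquad \dot s=2sv,\qquad \dot v=-s-v+v^2-psv,\\
\dot t=-t(1-t+ps)+(p-1)s^2 .
\end{gathered} \tag{14}
$$

Since $t(0)=1$, and $\dot t>0$ wherever $t=0$, we have $0<t<1$ for $y>0$. Also $\psi\le y$, because $\psi'\le1$.

The odd function $\chi=-\partial\psi_p/\partial p$ satisfies

$$\chi'=\psi^2-(y+2p\psi)\chi,\qquad\chi(0)=0. \tag{15}$$

So $\chi>0$ for $y>0$, and there $\psi_p(y)$ decreases in $p$.

Define $\mathcal R[f]=f'+yf+pf^2-1$. Then $(f-\psi)'+(y+pf+p\psi)(f-\psi)=\mathcal R[f]$. Hence an inequality $f\ge\psi$ persists to the right as long as $\mathcal R[f]\ge0$.

**Step 2. Three bounds.** In Steps 2–4 let $5/2\le p\le5$, and put $\alpha=3p/5$. We claim that

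$$s\le\frac1{p+2},\qquad s\le\frac1{y^2+2\alpha},\qquad t>\alpha s^2 . \tag{16}$$

For the first bound, let $a=(p+2)/4$. Take $f=y/(1+ay^2)$ for $y\le a^{-1/2}$, and $f=(p+2)^{-1/2}$ afterwards. On the first interval,

$$\mathcal R[f]=\frac{(a-1)y^2(1-ay^2)}{(1+ay^2)^2}\ge0 .$$

On the second, $\mathcal R[f]$ increases from zero. Thus $\psi\le f\le(p+2)^{-1/2}$.

For the second bound, let $w=y^2+2\alpha$. The first bound covers $w\le p+2$. For $w\ge p+2$, the inequality $\mathcal R[w^{-1/2}]\ge0$ is equivalent to

$$\frac{(w-2\alpha)(w-1)^2}{w}-(w-p)^2=(2p-2-2\alpha)w+1+4\alpha-p^2-\frac{2\alpha}w\ \ge\ 0 .$$

This expression increases in $w$, since $p\ge5/2$. At $w=p+2$ the inequality reads $(2-p/5)(p+1)^2\ge4(p+2)$. It holds because $(2-p/5)(p+1)\ge21/4$ on $[5/2,5]$.

The third bound holds at $y=0$. At a first point of equality, (14) would give

$$\dot t-2\alpha s\dot s=s^2\big[p-1-\alpha\big(1+3\alpha s^2+(p-4)s\big)\big].$$

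The bracket is concave in $s$ and nonnegative at $s=0$. At $s=1/(p+2)$ it equals

$$\frac{-5p^3+18p^2+60p-100}{25(p+2)^2}.$$

The numerator is concave on $[5/2,5]$ and positive at both ends. So the bracket is positive for $0<s\le1/(p+2)$. This is impossible at a first point of equality, and (16) follows.

**Step 3. A single sign change.** Stein's (1981) identity states that $bEf(W)=E[Wf(W)-f'(W)]$. Apply it once to $\psi$ and twice to $\psi^2$, and use (14). This gives

$$E(1-b\psi(W))^2=EU(W),\qquad U=s-4t+9t^2+(4p-18)st+ds^2, \tag{17}$$

where $d=p^2-4p+9$. Let $H(y)=1/(y^2+3)$. Note that $U(0)=5>H(0)$. We show that $U-H$ has negative derivative at each positive zero. It therefore changes sign at most once, from positive to negative.

Put $e=2\alpha-3\in[0,3]$. By (16), $H\ge s/(1-es)$. Hence

$$U-H\le Q(s,t):=-4t+9t^2+(4p-18)st+(d-e)s^2-e^2s^3-e^3s^4 .$$

*There is no zero with $t\le1/3$.* Since $Q$ is convex in $t$, it suffices to show that $Q<0$ at $t=\alpha s^2$ and at $t=1/3$. First,

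$$\frac{Q(s,\alpha s^2)}{s^2}=(p^2-7.6p+12)+(0.96p^2-3.6p-9)s+(9\alpha^2-e^3)s^2 .$$

The first term is at most $-3/4$. Also $9\alpha^2-e^3=\frac94(e+3)^2-e^3\le54$. Moreover,

$$0.96p^2-3.6p-9+\frac{54}{p+2}<\frac34(p+2),$$

because the difference of the two sides is convex in $p$ and negative at $5/2$ and at $5$. As $s\le1/(p+2)$, it follows that $Q(s,\alpha s^2)<0$.

Second, $Q(s,1/3)\le-\frac13+\frac13(4p-18)s+(d-e)s^2$. This bound is convex in $s$ and negative at $s=0$. At $s=1/(p+2)$ it equals $(6p^2-29.6p-4)/(3(p+2)^2)$, which is also negative.

*At a zero with $t>1/3$, the derivative is negative.* Here $v>0$, because $s\le2/9$. The first bound in (16) gives $ds^2\le1/3$ and $ds\le2$. Write $U_t,U_s$ for the partial derivatives of the polynomial in (17). Since $U-s=H-s\ge0$,

$$tU_t=(U-s)+9t^2-ds^2\ge6t^2 .$$

So $U_t\ge2$. Next,

$$U_s\le5+(4p-18)t\le2p-1,$$

using $t>1/3$ if $p\le9/2$, and $t<1$ otherwise. By (14), $\dot t=-ty\psi-(2p-1)sv-ps^2$. Therefore

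$$\dot U=U_t\dot t+2svU_s\le-\tfrac23y\psi<-2y\psi H^2=\dot H .$$

**Step 4. Poisson coefficients.** Put $\lambda=b^2/2$ and $P_j=e^{-\lambda}\lambda^j/j!$. For an even function $f$, let $\langle f\rangle_j$ be its mean under the density proportional to $y^{2j}e^{-y^2/2}$. Then

$$Ef(W)=\sum_{j\ge0}P_j\langle f\rangle_j,\qquad b^2P_j=(2j+2)P_{j+1}.$$

Since $e^{-3x}<(1+2x)^{-3/2}$ for $x>0$,

$$\langle H\rangle_j=\int_0^\infty e^{-3x}(1+2x)^{-j-1/2}dx<\frac1{2j+2}. \tag{18}$$

Thus $b^2EH(W)<1$. By (16) and monotonicity in $p$, we have $\psi_p^2\le H$ for all $p\ge5/2$. Consequently

$$A_p(b)<1\qquad\text{for all }p\ge5/2,\ b\in\mathbb R. \tag{19}$$

Let $c_j=c_j(p)=\langle U\rangle_j$. Compare the terms of order $1$ and $b^2$ in

$$\sum_jc_j\lambda^j/j!=E\big[(1-b\psi(Z))^2e^{bZ}\big].$$

This gives $c_0=1$ and

$$c_1=2E(Z-\psi(Z))^2-1=1+\frac2p-\frac{4(p+1)}pE[Z\psi(Z)]. \tag{20}$$

The last equality uses $2E[Z\psi(Z)]+pE\psi(Z)^2=1$, which follows from (2). Formula (20) holds for every $p>1$. Its first form and Step 1 show that $c_1(p)$ is continuous and increasing.

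For even $p$, we have $G(y)=\prod_i(y^2+x_i^2)$, where the $x_i$ are the positive zeros of the Hermite polynomial $He_p$. So $E[Z\psi_p(Z)]$ is the average of the numbers $J(x_i)$, where

$$J(x)=E\frac{Z^2}{Z^2+x^2}=1-\frac{x\,(1-\Phi(x))}{\varphi(x)} ,$$

and $\Phi,\varphi$ are the standard normal distribution function and density. Also $\langle H\rangle_1=J(\sqrt3)$. Normal tables give the following values to within $0.001$.

| | $x$ | $J(x)$ |
|---|---|---|
| $p=4$ | 0.74196, 2.33441 | 0.439, 0.127 |
| $p=6$ | 0.61671, 1.88918, 3.32426 | 0.498, 0.170, 0.073 |
| $\langle H\rangle_1$ | $\sqrt3$ | 0.190 |

It follows from (20) that

$$c_1(4)\le0.09<1/8,\qquad c_1(6)<0.186<\langle H\rangle_1 .$$

In particular $\langle U-H\rangle_1<0$ for $5/2\le p\le5$.

We now use the simplest case of the variation diminishing principle (Karlin, 1968). If $y_0$ is the sign change from Step 3, then $(U-H)y^{2j}\le y_0^{2j-2}(U-H)y^2$ for $j\ge1$. Integrating and using (18) gives $c_j<1/(2j+2)$ for all $j\ge1$. Hence, in

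$$e^\lambda\,(B_p(b)-1)=-1+\lambda-\sum_{j\ge2}(1-2jc_{j-1})\frac{\lambda^j}{j!}, \tag{21}$$

every coefficient $1-2jc_{j-1}$ is positive. There are two consequences for $5/2\le p\le5$.

(i) If $c_1\le1/8$, then (21) is less than $-(1-\lambda/2)^2$ for $\lambda>0$. So $B_p<1$ on $\mathbb R$. This applies for $5/2\le p\le4$, and by continuity for $p$ slightly above $4$. Together with (19), it proves part (b).

(ii) After division by $\lambda^2$, expression (21) is decreasing on $\lambda\ge2$. So if $B_p\le1$ on $[0,2]$, then $B_p\le1$ everywhere.

**Step 5. Monotonicity in $p$.** We prove two statements.

*For $0<b\le2$, the function $B_p(b)$ is nondecreasing in $p\ge3$.* Since $\psi\le y$, equation (2) gives $\psi'\le1-(p+1)\psi^2\le1-b^2\psi^2$. Hence $b\psi(y)\le\tanh(by)$ for $y>0$. Conditioning on $|W|$,

$$B_p(b)/b^2=E\big[\big(\tanh(b|W|)-b\psi_p(|W|)\big)^2+1-\tanh^2(b|W|)\big].$$

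The claim follows because $\psi_p$ decreases in $p$.

*For every $b>0$, the function $B_p(b)$ is increasing in $p\ge5$.* By (14) and (15),

$$(\psi^3-\chi)'+(y+2p\psi)(\psi^3-\chi)=s(2v+ps)>0,$$

since $v>-s$. Thus $0<\chi<\psi^3$ for $y>0$. In particular, we may differentiate under the expectation. Stein's identity gives

$$\frac{\partial}{\partial p}\frac{B_p(b)}{b^2}=2bE\big[\chi(W)(1-b\psi(W))\big]=2bE\,\Gamma(W),\qquad \Gamma=\psi^3-(1-3v)\chi .$$

Since $\Gamma$ is odd, it suffices to show that $\Gamma>0$ for $y>0$. This holds wherever $v\ge0$, and so it holds near $y=0$. At a first positive zero we would have $-s<v<0$ and $\chi=\psi^3/(1-3v)$. Then (14) and (15) give

$$\frac{(1-3v)\Gamma'}{s}=(1-3v)(5v+ps)+3\dot v=2t+(p-5)s-6v(ps+2v)>0 .$$

This is impossible at a first zero.

**Step 6. Proof of (a).** By (4) and (19), $\kappa_p=1$ exactly on the set

$$\mathcal P=\{p\ge5/2:\ B_p(b)\le1\text{ for all }b\}.$$

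This set is closed and is bounded above by $5+\sqrt7$. By (i), it contains $[5/2,4]$ and some points beyond $4$.

Let $p'\in\mathcal P$ and $4\le p<p'$. If $p\ge5$, the second statement of Step 5 gives $p\in\mathcal P$. If $p<5$, the first statement gives $B_p\le1$ on $[0,2]$, and (ii) gives $p\in\mathcal P$. So $\mathcal P=[5/2,p^*]$ with $4<p^*\le5+\sqrt7$.

**Step 7. Proof of (c).** Let $p=2$ and $w=1/(1+y^2)$. Then $s=w(1-w)$, $t=w^2$ and $H=w/(1+2w)$. Hence $s/H=(1-w)(1+2w)\le9/8$, and so $A_2\le9/8$.

Identity (17) holds for all $p>1$. Here it gives

$$U/H=1+2w-20w^2-16w^3+48w^4 .$$

On $[0,1/2]$ this is at most $1+2w-16w^2\le17/16$. On $[1/2,1]$ it is convex, with value $15$ at $w=1$. Thus, as $y$ increases, $U-\frac98H$ changes sign once, from positive to negative.

Also $c_1(2)\le c_1(4)<1/8<\frac98\langle H\rangle_1$. As in Step 4, it follows that $(2j+2)c_j\le9/8$ for $j\ge1$. Therefore

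$$B_2(b)\le\tfrac98\Big(2P_1+\tfrac12P_2+\sum_{j\ge3}P_j\Big)=\tfrac98\big(1-e^{-\lambda}(1-\lambda/2)^2\big)\le\tfrac98 .$$

The inequality $\kappa_2>1$ was noted at the start. ∎

### 5.4 Proof of Proposition 2.3

(a) By D, $\nabla m\neq0$ at the zeros of $m$ in $K$. So there is an interior point $\theta_1$ of $K$ with $m(\theta_1)\ne0$. The model is differentiable in quadratic mean at $\theta_1$, because $\sqrt f$ is continuously differentiable and $I$ is continuous (van der Vaart, 1998, Lemma 7.6).

For such a model, with nonsingular information and a differentiable target, the local asymptotic minimax theorem (ibid., Theorem 8.11) gives

$$\liminf_N\ \sup_{\theta\in O}NE_\theta(\delta_N-g(\theta))^2\ge V(\theta_1)$$

for every sequence of estimators and every small neighborhood $O$ of $\theta_1$. Shrink $O$ and use the continuity of $V$.

(b) This follows from Propositions 2.1 and 2.2.

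(c) Let $\theta_0$ be the common zero, and take $\theta_N=\theta_0+u/\sqrt N$. The gradients of $l$ and $m$ at $\theta_0$ are independent. So we can choose $u$ to make $\sqrt N(l(\theta_N),m(\theta_N))$ converge to any given pair $(a,\mu)$ with $\mu\ne0$.

Then $b_N\to\mu/\sigma(\theta_0)$, and the direction of $\nabla g(\theta_N)$ converges to that of $\mu\nabla l(\theta_0)-a\nabla m(\theta_0)$. Hence every pair $(b,\rho)$ with $b\ne0$ and $|\rho|<1$ occurs as a limit. Proposition 2.1 now gives $\liminf_N\sup_{K^*}R_N(\theta,\hat\omega_p)\ge\kappa_p$. Combine this with (b) and Proposition 2.2(a). ∎

### 5.5 Proof of Corollary 2.4

(a) By sufficiency and affine changes of the parameter and the target, we may assume that we observe independent $X\sim\mathcal N(a,1)$ and $W\sim\mathcal N(b,1)$. There may also be independent normal coordinates with unrelated means. The target is $a/b$, and

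$$\mathcal V=(a^2+b^2)/b^4,\qquad \hat\omega_p=X\psi_p(W).$$

Direct calculation gives

$$\frac{E(\hat\omega_p-a/b)^2}{\mathcal V}=\frac{b^2A_p(b)+a^2B_p(b)}{a^2+b^2}. \tag{22}$$

This is less than $1$ by Proposition 2.2(b).

For minimaxity, fix $b>0$ and restrict to $|a|\le\sqrt b$. The relative risk of any $\delta$ is then at least $E(b\delta-a)^2/(1+1/b)$. The minimax risk for a unit variance normal mean in $[-\sqrt b,\sqrt b]$ tends to $1$ as $b\to\infty$. So no estimator has maximal relative risk below $1$.

For admissibility we use the method of Blyth (1951). Since $\mathcal V>0$, we may work with squared error. Fix the other means at zero, and for $0<\epsilon\le1$ let

$$\Pi_\epsilon(da,db)=|b|^pe^{-\epsilon(a^2+b^2)/2}\,da\,db .$$

The Bayes risk is finite. With $\eta=(1+\epsilon)^{-1/2}$, the Bayes rule is $\eta X\psi_p(\eta W)$. By (3), it differs from $\hat\omega_p$ by at most $C\epsilon|X|(1+|W|)^{-3}$. The marginal density of $(X,W)$ is at most $C(1+|w|)^pe^{-\epsilon(x^2+w^2)/4}$. So the excess Bayes risk of $\hat\omega_p$ is at most

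$$C\epsilon^2\int x^2e^{-\epsilon x^2/4}dx\int(1+|w|)^{p-6}dw=O(\epsilon^{1/2}).$$

Suppose that the risk of $\delta$ nowhere exceeds that of $\hat\omega_p$. Then $(\delta+\hat\omega_p)/2$ improves on $\hat\omega_p$ by at least $\frac14E(\delta-\hat\omega_p)^2$. Hence $\int E(\delta-\hat\omega_p)^2d\Pi_\epsilon=O(\epsilon^{1/2})$. This integral is nondecreasing as $\epsilon\downarrow0$, so it vanishes. Thus $\delta=\hat\omega_p$ almost everywhere.

(b) By scale invariance, take the true variance to be $1$. Let $S\sim\chi_n^2$ be the residual sum of squares, with $n\ge10$, and put $q=S/(n-2)$. The first two posterior moments of the variance are $q$ and $q^2(n-2)/(n-4)$. Therefore $\hat\omega_4=X\tilde\psi(W)$, where

$$\tilde\psi(y)=\frac{y^3+3qy}{y^4+6qy^2+3q^2(n-2)/(n-4)} .$$

Formula (22) holds with $A_p,B_p$ replaced by the functions $\tilde A,\tilde B$ obtained by using $\tilde\psi$ and averaging over $q$.

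By homogeneity, with $C$ independent of $n$,

$$|\tilde\psi|\le Cq^{-1/2},\qquad |\tilde\psi(y)-y^{-1}+3qy^{-3}|\le Cq^2|y|^{-5}.$$

The moments $Eq^4$ and $Eq^{-2}$ are bounded in $n$. So the derivation of (4), with $c=3q$, gives uniformly in $n$

$$\tilde A(b)=1+\frac{3-6Eq}{b^2}+O(|b|^{-3}),\qquad \tilde B(b)=1+\frac{9Eq^2-24Eq+9}{b^2}+O(|b|^{-3}).$$

The two numerators tend to $-3$ and $-6$ as $n\to\infty$. Hence there is a fixed $b_0$ such that both functions are below $1$ for $|b|\ge b_0$ and all large $n$.

Finally, $q\to1$ in probability, and the bounds above give $E\sup_y|\tilde\psi(y)-\psi_4(y)|^2\to0$. So $\tilde A\to A_4$ and $\tilde B\to B_4$ uniformly on $[-b_0,b_0]$. By Proposition 2.2(b), the maxima of the limits on this interval are below $1$. This proves the claim for all $n$ beyond a universal $n_*$. ∎
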